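# Implicit Bias of Overfitting in ReLU Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an autoencoder need noisy gradients to choose among equally good representations? For a tied-weight ReLU autoencoder on a symmetric Gaussian mixture, the population loss is constant along a manifold of feature orientations, and late-stage SGD was recently shown to choose the cluster means. We prove that a finite training set makes the same choice without algorithmic noise. The cause is overfitting of the $k$ input coordinates that contain no signal. With $n$ samples and $\log n\ll k\ll n$, the empirical risk minimizer approaches the population minimizers with the most *effective degrees of freedom*, at any sufficient width. For well-separated clusters on a circle, this gives exactly the rule of means versus bisectors that has been conjectured for SGD. At minimal width, for orthogonal clusters of any number and separation, the distance to the mean-aligned weights has exact order $k^{-1/2}+\sqrt{k/n}$. Pure-noise coordinates therefore improve the features until $k\asymp\sqrt n$. Full-batch gradient descent performs the selection in $O(n/k)$ steps, and its test loss rises as it does so.

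## 1 Introduction

When a loss has a manifold of minimizers, the noise of stochastic gradient descent (SGD) produces a slow drift along it (Blanc et al., 2020; Li et al., 2022). Anonymous (2026) showed that this drift can learn features without labels. Their ReLU autoencoder (AE) has width four and is trained on a four-component Gaussian mixture (4-GMM) with well-separated clusters. All rotations of its optimal features have equal population loss. Population gradient flow is indifferent among them, whereas SGD turns the neurons toward the cluster means.

That comparison involves two procedures with access to unlimited data. In practice, and in Figure 1 of that paper, the training set is finite. It might seem that a finite sample cannot distinguish the orientations either, since *every individual sample loss* is constant on the manifold. However, the empirical minimizer lies slightly off the manifold, and the gain from leaving it depends on the orientation. This raises the following question.

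> Which features does the training set itself select, and does that choice carry information about the clusters?

In fixed dimension, the theory of non-identifiable models suggests a random choice, governed by the supremum of a $\chi^2$-type process (Liu & Shao, 2003; Watanabe, 2009). We show that noise coordinates make the choice deterministic. Each one contributes an asymptotically independent copy of such a process, and their average concentrates. The winning features are those best able to fit noise. For orthogonal clusters, these are the cluster means.

**Main technical contributions.**

(A) Theorem 3.1 gives a variational principle for the global empirical risk minimizer (ERM). It covers overcomplete bottlenecks, where the normal attraction needed in the SGD analysis fails. Corollary 3.2 deduces the ERM counterpart of Conjecture 5.2 of Anonymous (2026).

(B) Theorem 3.3 gives matching upper and lower bounds on the alignment error, together with a central limit theorem. It allows every signal rank and cluster separation. The existing SGD alignment theorem requires rank two and small cluster variance.

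(C) Theorem 3.4 shows that full-batch gradient descent (GD), with a constant step size, ascends the same potential. To leading order, this potential is proportional to the excess test loss.

## 2 Population Minima and Their Degrees of Freedom

### 2.1 Autoencoders and Training Setup

Let $x=(z,\xi)\in\mathbb R^r\times\mathbb R^k$, with $r\ge2$ and $d=r+k$. The two parts are independent:
$$z\sim\frac1{2p}\sum_{c=1}^p\big[\mathcal N(\mu_c,\sigma^2I_r)+\mathcal N(-\mu_c,\sigma^2I_r)\big],\qquad \xi\sim\mathcal N(0,\nu I_k).$$
We assume $\sigma>0$ and $\mathbb Ezz^\top=I_r$. There are two main examples, both with $s>0$ and $s^2/r+\sigma^2=1$.

- The *orthogonal mixture* has $p=r$ and $\mu_c=se_c$.
- The *circular mixture* has $r=2$, $p\ge2$ and $\mu_c=s(\cos\frac{\pi c}p,\sin\frac{\pi c}p)$.

Both reduce to the 4-GMM when $p=r=2$.

The AE has width $m\ge2r$ and weights $W=\binom AV$, where $A=[a_1,\dots,a_m]\in\mathbb R^{r\times m}$ and $V\in\mathbb R^{k\times m}$. With $\phi$ the ReLU and $0<\nu<\lambda<1$, set
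$$f_W(x)=W\phi(W^\top x),\qquad \ell(W;x)=\tfrac12\|x-f_W(x)\|^2+\tfrac\lambda2\|W\|^2 .$$
Let $\hat{\mathbb E}$ average over $n$ independent samples. Write $L=\mathbb E\ell$ and $\hat L=\hat{\mathbb E}\ell$, and let $\hat W$ be any global minimizer of $\hat L$. The sample gradient $g(W;x)$ uses $\phi'(0)=0$. We abbreviate
$$\rho^2=1-\lambda,\qquad h=\nu+\frac{2(\lambda-\nu)}{\rho^2},\qquad\kappa=\frac{(1+\lambda)^2\nu}2,\qquad\delta=\sqrt{k/n}.$$

**All limits are along sequences with $k\to\infty$ and $\delta\to0$**, with the other parameters fixed. The constants $c,c'$ and those in $\lesssim$ do not depend on $n$ or $k$. Bounds $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform in the parameters under discussion. Matrix norms are Frobenius norms unless marked, and $|y|$ is taken entrywise.

### 2.2 Minimizers and Effective Degrees of Freedom

Put $t=W^\top x$, $u=V^\top\xi$ and $e_W(x)=f_W(x)-\rho^2(z,0)$. Since $x-\rho^2(z,0)=\lambda x+\rho^2(0,\xi)$,
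$$\ell(W;x)=\ell_0(x)+\tfrac12\|e_W\|^2-\lambda\|\phi(t)\|^2-\rho^2u\cdot\phi(t)+\tfrac\lambda2\|W\|^2,\tag{1}$$
where $\ell_0$ does not depend on $W$. Central symmetry gives $\mathbb E\|\phi(t)\|^2=\frac12(\|A\|^2+\nu\|V\|^2)$ and $\mathbb E\,u\cdot\phi(t)=\frac\nu2\|V\|^2$. Hence, with $L_*=\mathbb E\ell_0$,
$$L(W)=L_*+\tfrac12\mathbb E\|e_W\|^2+\tfrac{\lambda-\nu}2\|V\|^2 .\tag{2}$$

The *neuron measure* $\mathfrak m_A$ places mass $\|a_i\|^2$ at $a_i/\|a_i\|$ for each $a_i\ne0$. The case $m=2r$ of the next statement is due to Anonymous (2026, Proposition B.6).

**Fact 2.1.** *The set $\mathcal M$ of minimizers of $L$ consists of the weights with $V=0$, $AA^\top=2\rho^2I_r$ and $\mathfrak m_A$ even. For $m=2r$ this means $A=\rho[R,-R]$ with $R\in\mathrm O(r)$, up to column order. The empirical loss has a constant value $\hat L_0$ on $\mathcal M$.*

(Proof). By (2), minimality means $V=0$ and $\frac12AA^\top z+\frac12\sum_ia_i|a_i\cdot z|=\rho^2z$ for all $z$. The odd part gives $AA^\top=2\rho^2I_r$. The derivative of the even part jumps across a hyperplane unless the two unit normals carry equal mass, so the even part vanishes exactly when $\mathfrak m_A$ is even. At least $r$ lines are then occupied, each by at least two neurons, which gives the case $m=2r$. Finally, $f_W$ and $\|W\|$ are constant on $\mathcal M$. □

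Let $D_A=\operatorname{diag}(\mathbf 1\{a_i\cdot z>0\})$ and define
$$\Sigma_A=\mathbb E\,\phi(A^\top z)\phi(A^\top z)^\top,\qquad \mathsf H_A=\Sigma_A+\nu\,\mathbb E[D_AA^\top AD_A]+(\lambda-\nu)I_m,$$
$$\operatorname{df}(A)=\operatorname{Tr}(\mathsf H_A^{-1}\Sigma_A).$$
This continuous function counts the effective degrees of freedom of a generalized ridge regression on the hidden features. At minimal width, passing to sums and differences of paired neurons gives
$$\operatorname{df}(\rho[R,-R])=\frac r{1+h}+\Psi(R),\qquad\Psi(R)=\operatorname{Tr}\big[M_R(M_R+hI)^{-1}\big],$$
where $M_R=\mathbb E|y||y|^\top$ and $y=R^\top z$.

## 3 Main Results: Feature Selection by a Finite Sample

**Theorem 3.1** (Selection at any width). *If $m\ge2r$ and $k/\log n\to\infty$, then*
$$\operatorname{dist}\big(\hat W,\ \operatorname{argmax}_{\mathcal M}\operatorname{df}\big)\to_{\mathbb P}0 .$$

**Corollary 3.2** (Means or bisectors). *Take $\nu=\sigma^2$ and $k/\log n\to\infty$. For every $\lambda\in(0,1)$, $m\ge2p$ and $\epsilon>0$ there is $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, then with probability tending to one, $\hat W$ is within $\epsilon$ of a point of $\mathcal M$ whose neuron measure is uniform on*

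1. *the $2r$ mean directions, for the orthogonal mixture;*
2. *the $2p$ directions perpendicular to the means, for the circular mixture. These are the mean directions when $p$ is even and the bisectors when $p$ is odd.*

Thus the parity rule has a single explanation: the selected neurons place their activation boundaries through the clusters.

The remaining results concern $m=2r$. Let $W_*$ have $A=\rho[I,-I]$ and $V=0$, and let $\mathcal M_*$ be the set of its column permutations. A matrix $R\in\mathrm O(r)$ acts on $\mathbb R^d$ as $\operatorname{diag}(R,I_k)$. After reordering columns, every $W$ near $\mathcal M$ has tubular coordinates $W=R(W_*+N)$, with $N$ normal to $\mathcal M$ at $W_*$.

**Theorem 3.3** (Exact order of the alignment error). *For the orthogonal mixture and $m=2r$, the ratio*
$$\frac{\operatorname{dist}(\hat W,\mathcal M_*)}{k^{-1/2}+\sqrt{k/n}}$$
*and its reciprocal are both $O_{\mathbb P}(1)$. Order the neurons so that $I$ is the signed permutation closest to the orientation $\hat R$ of $\hat W$. If $k^2/n\to0$, the entries of $\sqrt k\log\hat R$ above the diagonal converge in law to i.i.d. nondegenerate centered Gaussians.*

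**Theorem 3.4** (Full-batch gradient descent). *Take any mixture from Section 2.1 and $m=2r$. There are $\eta_0,\zeta_0,c_0>0$, independent of $n$ and $k$, such that the following holds for fixed $\eta\in(0,\eta_0]$ and $\zeta\in(0,\zeta_0]$. Let $W_{j+1}=W_j-\eta\,\hat{\mathbb E}g(W_j;x)$, with coordinates $(R_j,N_j)$ and $\|N_0\|\le\zeta$.*

*For some $j_0=O(\eta^{-1}\log\delta^{-1})$ we have $\|R_{j_0}-R_0\|\le c_0\zeta^2+o_{\mathbb P}(1)$. Uniformly in $W_0$ and in all $j\ge j_0$, we have $\|N_j\|=O_{\mathbb P}(\delta)$ and*
$$R_{j+1}=R_j+\frac{\eta\kappa\delta^2}{2\rho^2}\big(\operatorname{grad}\Psi(R_j)+o_{\mathbb P}(1)\big),\tag{3}$$
$$L(W_j)-L_*=\kappa\delta^2\Big(\frac r{1+h}+\Psi(R_j)+o_{\mathbb P}(1)\Big).\tag{4}$$

*For the 4-GMM, suppose $R_0$ is at distance at least $2c_0\zeta^2$ from the orientations at $45^\circ$ to the means. Then for every $\epsilon>0$ there is $T$ such that, with probability tending to one, $\operatorname{dist}(W_j,\mathcal M_*)<\epsilon$ for all $j\ge Tn/(\eta k)$.*

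## 4 Proof Outline: Reduction to Ridge Regression on Noise

The mechanism is the same at every width. For $A$ near $\mathcal M$ and small $V$, the part of $\hat L$ that depends on $V$ is approximately
$$\tfrac12\operatorname{Tr}(V\mathsf H_AV^\top)-(1+\lambda)\langle V,\Gamma_A\rangle,\qquad\Gamma_A=\hat{\mathbb E}\,\xi\,\phi(A^\top z)^\top.$$
These are $k$ ridge regressions with pure-noise responses. Since $\Gamma_A^\top\Gamma_A\approx\nu\delta^2\Sigma_A$, their total gain is about $\kappa\delta^2\operatorname{df}(A)$. Appendix C makes this precise.

Theorems 3.3 and 3.4 need a finer expansion. We use the normal blocks of Anonymous (2026):
$$N=\begin{pmatrix}S+B&-S+B\\K+C&-K+C\end{pmatrix},\qquad S=S^\top .$$
With $x_R=(y,\xi)$ and $y=R^\top z$, we have $\ell(R(W_*+N);x)=\ell(W_*+N;x_R)$. Let $H_R$ be the Hessian of $\mathbb E\ell(\cdot\,;x_R)$ at $W_*$, and put
$$G(R,N)=\hat{\mathbb E}g(W_*+N;x_R),\qquad\hat g_R=G(R,0),\qquad\mathcal Q_R(N)=\langle\hat g_R,N\rangle+\tfrac12\langle N,H_RN\rangle .$$

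For a skew matrix $\Omega$ of norm one, acting on $\mathbb R^d$ as $\operatorname{diag}(\Omega,0)$, let $\partial$ denote differentiation along $Re^{t\Omega}$. We use the convention $\partial|y|=D_y\Omega^\top y$, where $D_y=\operatorname{diag}(\operatorname{sgn}y)$ and $\operatorname{sgn}0=0$. Along each such curve this is the true derivative almost everywhere, so bounds on $\partial$ are Lipschitz bounds.

**Lemma 4.1** (Quadratic model). *The vector $\hat g_R$ is normal. The operator $H_R$ vanishes on the tangent space and satisfies $c\preceq H_R\preceq c'$ on the normal space. Let $N_R=-H_R^{-1}\hat g_R$. The $K,C$-blocks of $\hat g_R$, $N_R$ and their derivatives are $O_{\mathbb P}(\delta)$, and the $S,B$-blocks are $O_{\mathbb P}(n^{-1/2})$. Moreover,*
$$-\mathcal Q_R(N_R)=\kappa\delta^2\big(b_0+\hat\Psi(R)+b(R)\big).$$
*Here $b_0\to_{\mathbb P}r/(1+h)$ is independent of $R$. The functions $b$ and $\hat\Psi-\Psi$, together with their derivatives, are $O_{\mathbb P}(k^{-1})$ and $O_{\mathbb P}(k^{-1/2})$ respectively.*

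Define the remainder $\mathcal R(R,N)=\hat L(R(W_*+N))-\hat L_0-\mathcal Q_R(N)$. Let $N^\circ$ be $N_I$ with its $S,B$-blocks set to zero.

**Lemma 4.2** (Remainder estimates).

(a) *For $\|N\|\le\rho/2$, $\ \|G(R,N)-H_R(N-N_R)\|\le c\|N\|^2+O_{\mathbb P}(\delta)\|N\|$.*

(b) *For $\|N\|=O_{\mathbb P}(\delta)$, $\ \langle G(R,N),\Omega(W_*+N)\rangle=(\partial\mathcal Q_R)(N)+O_{\mathbb P}(\delta^{7/3})$.*

(c) $\mathcal R(R,N^\circ)-\mathcal R(I,N^\circ)=O_{\mathbb P}\big(\delta^3\|R-I\|+\delta^4+\delta^2n^{-1/2}\big)$.

Part (a) leaves an error of order $\delta^2$, as large as the selecting force. Part (b) improves it in the tangential directions. Part (c) gives the sharp rate. It rests on a resampling argument that removes the dependence of $N^\circ$ on the data.

**Lemma 4.3** (Aligned features fit noise best). *For the orthogonal mixture, the maximizers of $\Psi$ are the signed permutations, and $\Psi(e^\Omega)=\Psi(I)-\omega\|\Omega\|^2+O(\|\Omega\|^3)$ for some $\omega>0$. For $r=2$, the derivative of $\Psi$ in the rotation angle is negative on $(0,\pi/4)$.*

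These lemmas are proved in Appendix D and combined in Appendix E.

## 5 Discussion

**Noise coordinates as a resource.** While $k\ll\sqrt n$, the error in Theorem 3.3 has order $k^{-1/2}$ however large $n$ is. More samples do not reduce this order, but more noise coordinates do. The coordinates may be synthetic: padding each sample once with $\sqrt n$ independent Gaussian entries gives error of order $n^{-1/4}$.

**Alignment is overfitting.** By (4) and Lemma 4.3, the aligned orientation has the *largest* leading-order test loss among the relaxed states of GD. Yet it has the best guarantee for downstream XOR classification (Anonymous, 2026, Proposition 5.1). Selecting a checkpoint by test reconstruction loss thus works against these features.

Sign-flip augmentation removes the effect altogether. On a sample closed under $x\mapsto-x$, write $P=WW^\top/2$. Then $\hat L$ equals $\frac12\hat{\mathbb E}\|x-Px\|^2+\lambda\operatorname{Tr}P$ plus a nonnegative term that vanishes for paired weights. The optimal $P$ has rank $r$ with probability tending to one, and every paired factorization of it is an ERM.

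**Relation to SGD and limitations.** Heuristically, SGD with batch size $\beta$ drifts by order $\eta^2k/\beta$ per step, against $\eta k/n$ in (3). In Figure 1 of Anonymous (2026), $\beta/(\eta n)\approx0.26$, so both mechanisms may contribute there. We do not analyze their combination, and Corollary 3.2 does not settle the conjecture for SGD itself. Our ERM results are global, whereas Theorem 3.4 needs an initialization near $\mathcal M$. The regime $k\asymp n$ is not covered.

## References

Anonymous. Implicit bias of SGD in ReLU autoencoders. Submission to ICLR 2027, 2026.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42, 2014.

V. Conde Mendes, L. Bardone, C. Koller, J. Medina Moreira, V. Erba, E. Troiani, and L. Zdeborová. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.

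H. Cui and L. Zdeborová. High-dimensional asymptotics of denoising autoencoders. *NeurIPS*, 2023.

P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

C. Henley. Ordering due to disorder in a frustrated vector antiferromagnet. *Physical Review Letters*, 62, 1989.

D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21, 2020.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 31, 2003.

F. Pashakhanloo and J. Zavatone-Veth. Stimulus symmetries can confound representational similarity analyses. arXiv:2605.21324, 2026.

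K. Takeuchi. Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku*, 153, 1976.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## Appendix Overview

Appendix A discusses related work, and Appendix B collects uniform estimates. Appendix C proves Theorem 3.1 and Corollary 3.2. Appendices D and E treat minimal width.

## A Additional Related Work

**Optimism and non-identifiability.** The trace of the inverse Hessian times the gradient covariance is the classical measure of training optimism (Takeuchi, 1976). The symmetry between training gain and test loss seen in (4) is also classical, including for singular models of fixed dimension (Watanabe, 2009). What we add is that, in growing dimension, this trace becomes a deterministic potential that identifies features. The selection of one among many degenerate ground states by frozen randomness is known in physics as order by disorder (Henley, 1989). Kobak et al. (2020) found a different benefit of appended noise coordinates: in linear regression they act as a ridge penalty.

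**Shallow autoencoders.** Cui & Zdeborová (2023) and Conde Mendes et al. (2026) derive asymptotic predictions for empirical minimizers when $n\asymp d$. The latter also show that a nonlinear AE can have better features and worse test loss than a linear one. In their model the population loss already responds to the hidden direction, whereas ours is exactly indifferent to orientation. Pashakhanloo & Zavatone-Veth (2026) study this orientation freedom for rotation-invariant data, where their experiments show drift with no preferred orientation.

## B Uniform Estimates

We use four standard results.

**(F1)** Sets described by a fixed Boolean combination of $O(1)$ polynomial inequalities, of degree $O(1)$ in the point and in $v$ real parameters, form a class of VC dimension $O(v)$ (Goldberg & Jerrum, 1995).

**(F2)** If a class of sets has VC dimension $v$ and all its probabilities are at most $q$, then
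$$\mathbb E\sup|\hat{\mathbb P}-\mathbb P|\lesssim\sqrt{(v/n)\,q\log(e/q)}+(v/n)\log(e/q)$$
(Chernozhukov et al., 2014, Corollary 5.1).

**(F3)** A VC-subgraph class of bounded dimension with envelope $F$ has entropy integral $\lesssim\|F\|_{L^2(Q)}$ for every probability measure $Q$, and $\mathbb E\sup|(\hat{\mathbb E}-\mathbb E)f|\lesssim\|F\|_{L^2}\,n^{-1/2}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(F4)** For a standard Gaussian $k\times n$ matrix $\mathsf G$ and $T\subset\mathbb R^n$,
$$\mathbb E\sup_{t\in T}\big|\|\mathsf Gt\|-\sqrt k\|t\|\big|\lesssim\mathbb E\sup_{t\in T}|\langle\gamma,t\rangle|,\qquad\gamma\sim\mathcal N(0,I_n)$$
(Vershynin, 2018, Theorem 9.1.1).

Every function class below is, up to normalization, piecewise polynomial with boundedly many pieces of bounded degree. Thus (F1) applies to its level sets, with $v=O(d)$ or $v=O(1)$ according to the number of parameters.

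**Lemma B.1.** *Suppose the sets $\{\pm f>\tau\}$, for $f\in\mathcal F$ and $\tau>0$, have VC dimension $O(d)$. Suppose each $f$ satisfies $\mathbb P(f\ne0)\le q$ and $|f(x)|\le c+\|U^\top x\|^2$ for some matrix $U=U_f$ with $\|U\|\le c$. Then*
$$\sup_{f\in\mathcal F}|(\hat{\mathbb E}-\mathbb E)f|=O_{\mathbb P}\big(\delta(q+\delta)^{1/3}\big).$$

(Proof). The vector $x$ is sub-Gaussian with a bounded constant, so $\mathbb P(|f|>\tau)\le\min(q,2e^{-c'\tau})$. Let $q_\tau$ be the larger of this bound and $\delta^2$. Then
$$\sqrt{q_\tau\log(e/q_\tau)}\lesssim q_\tau^{2/5}\lesssim q^{1/3}e^{-c'\tau/15}+\delta^{4/5}.$$
Put $T=c_1\log(en/d)$, with $c_1$ large. Integrating (F2) over $\tau\in[0,T]$ bounds the expected deviation of $f$ clipped at $\pm T$ by $O(\delta q^{1/3}+\delta^{4/3})$.

For the tail, $\mathbb E(|f|-T)_+\lesssim\delta^2$. Let $X_J$ be the data matrix restricted to the rows $J$. The sub-Gaussian bound $\mathbb P(\|X_J\|_{\rm op}^2>c(d+|J|+\tau))\le 2e^{-\tau}$ and a union bound show that, with probability tending to one, for all $J$,
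$$\|X_J\|_{\rm op}^2\lesssim d+|J|\log(en/|J|)\lesssim d+|J|\log(en/d).$$
On this event, $n\,\hat{\mathbb E}(|f|-T)_+\le\max_J\big(c^2\|X_J\|_{\rm op}^2-(T-c)|J|\big)\lesssim d$. □

**Lemma B.2.** *Let $\psi,\psi'$ range over sums of boundedly many functions $(b\cdot z)\mathbf 1\{a\cdot z>0\}$ with $\|b\|\le c$. Then*
$$\frac{\langle\hat{\mathbb E}\,\xi\psi,\ \hat{\mathbb E}\,\xi\psi'\rangle}{\nu\delta^2}=\mathbb E\psi\psi'+O_{\mathbb P}(k^{-1/2}).$$

The class contains $\phi(a\cdot z)$ for bounded $a$, as well as $y_i$, $|y_i|$ and $\operatorname{sgn}(y_i)y_j$.

(Proof). Condition on $z_1,\dots,z_n$, and put $t_\psi=(\psi(z_j)/\sqrt n)_j$. The left side is $\langle\mathsf Gt_\psi,\mathsf Gt_{\psi'}\rangle/k$. By (F3) and Dudley's inequality, the set of vectors $t_\psi\pm t_{\psi'}$ has radius and Gaussian complexity $O_{\mathbb P}(1)$. Then (F4) and polarization give $\hat{\mathbb E}\psi\psi'+O_{\mathbb P}(k^{-1/2})$. By (F3), replacing $\hat{\mathbb E}$ with $\mathbb E$ costs $O_{\mathbb P}(n^{-1/2})$. □

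**Lemma B.3.** $\operatorname{dist}(\hat W,\mathcal M)\to_{\mathbb P}0$.

(Proof). Since $f_W(x)$ lies in the column space of $W$,
$$\hat L(W)-\hat L(0)\ge\tfrac\lambda2\|W\|^2-\tfrac m2\|\hat{\mathbb E}xx^\top\|_{\rm op}.$$
Lemma B.1 bounds the operator norm by $2$ with probability tending to one, so $\|\hat W\|^2\le2m/\lambda$. Applying it to $\ell(W;x)-\ell(0;x)$ on this ball gives $L(\hat W)-L_*\to_{\mathbb P}0$.

By (2), $\hat V\to_{\mathbb P}0$. The map $W\mapsto f_W$ is Lipschitz into $L^2$ on the ball, uniformly in $k$. Hence $\mathbb E\|e_{(\hat A,0)}\|^2\to_{\mathbb P}0$, and compactness in $A$ finishes the proof. □

## C Selection at Any Width

### C.1 Proof of Theorem 3.1

By Lemma B.3, we may restrict to bounded $A$ and $\|V\|\le\epsilon_n$, where $\delta\ll\epsilon_n\to0$. Write $t_0=A^\top z$, $e_A=e_{(A,0)}$ and $\|\cdot\|_n^2=\hat{\mathbb E}\|\cdot\|^2$.

**1. Expansion in $V$.** We have $e_W=e_A+q$, where $q$ and its linearization are
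$$q=\big(A(\phi(t)-\phi(t_0)),\ V\phi(t)\big),\qquad q_0=\big(AD_Au,\ V\phi(t_0)\big).$$
They satisfy
$$\|q-q_0\|^2\lesssim\|V\|^2\|u\|^2+\sum_i\|a_i\|^2u_i^2\,\mathbf 1\{|a_i\cdot z|\le|u_i|\}.$$
The one-dimensional marginals of $z$ have bounded density, so the mean is $O(\|V\|^3)$. Lemma B.1 now gives
$$\|q-q_0\|_n=o_{\mathbb P}(1)\|V\|,\qquad\|q\|_n^2=\mathbb E\|q_0\|^2+o_{\mathbb P}(1)\|V\|^2.$$

Between $(A,0)$ and $W$, the third and fourth terms of (1) change by $-(1+\lambda)u\cdot\phi(t_0)$ plus a term of size $O(\|u\|^2)$ with mean $-\frac\nu2\|V\|^2$. Another application of Lemma B.1 yields
$$\hat L(W)=\hat L(A,0)+\tfrac12\operatorname{Tr}(V\mathsf H_AV^\top)-(1+\lambda)\langle V,\Gamma_A\rangle+\hat{\mathbb E}\langle e_A,q\rangle+o_{\mathbb P}(1)\|V\|^2.\tag{5}$$

**2. The cross term.** With $v_i$ the columns of $V$,
$$\hat{\mathbb E}\langle e_A,q_0\rangle=\sum_iv_i\cdot\hat{\mathbb E}\,\xi\psi_i,\qquad\psi_i=\mathbf 1\{a_i\cdot z>0\}\,a_i\cdot e_A(z).$$
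Condition on the $z_j$. There are $n^{O(1)}$ activation patterns on the sample. For each pattern, the vector $(\psi_i(z_j))_j$ lies in a fixed subspace of $\mathbb R^n$ of bounded dimension.

The projection of the $n\times k$ noise matrix onto such a subspace has squared norm $\nu$ times a $\chi^2$ variable with $O(k)$ degrees of freedom. Since $\log n=o(k)$, a union bound gives $\|\hat{\mathbb E}\xi\psi_i\|=O_{\mathbb P}(\delta)\|\psi_i\|_n$. Together with Step 1,
$$|\hat{\mathbb E}\langle e_A,q\rangle|\le o_{\mathbb P}(1)\|e_A\|_n\|V\|\le\tfrac14\|e_A\|_n^2+o_{\mathbb P}(1)\|V\|^2 .$$

**3. The signal weights gain little.** Since $\|\phi(t_0)\|^2=z\cdot e_A+\rho^2\|z\|^2$, identity (1) gives
$$\hat L(A,0)=\hat L_0+\tfrac12\|e_A\|_n^2-\lambda(\hat{\mathbb E}-\mathbb E)[z\cdot e_A].$$
Both $\psi=z\cdot e_A$ and $\psi=\|e_A\|^2$ have the form $\|z\|^2\psi_0(z/\|z\|)$ with $\psi_0$ bounded. The density of $z$ has Gaussian tails and is bounded below on the unit ball. Polar coordinates therefore give, for $j\ge2$,
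$$\mathbb E|\psi|^j\le c^jj!\,\|\psi_0\|_{L^2(\mathbb S^{r-1})}^2\lesssim c^jj!\,\mathbb E\|e_A\|^2 .$$

Apply Bernstein's inequality on a $1/n$-net of matrices $A$, and extend using $\|e_A-e_{A'}\|\lesssim\|z\|\|A-A'\|$. For each fixed $\epsilon>0$ and both choices of $\psi$,
$$|(\hat{\mathbb E}-\mathbb E)\psi|\le\epsilon\,\mathbb E\|e_A\|^2+O_{\mathbb P}(n^{-1}\log n).$$
Consequently $\hat L(A,0)\ge\hat L_0+\frac14\|e_A\|_n^2-o_{\mathbb P}(\delta^2)$.

**4. Comparison.** Insert Steps 2 and 3 into (5), and minimize the quadratic in $V$. We have $\mathsf H_A\succeq(\lambda-\nu)I$, and Lemma B.2 gives $\Gamma_A^\top\Gamma_A=\nu\delta^2(\Sigma_A+o_{\mathbb P}(1))$. Hence
$$\hat L(\hat W)\ge\hat L_0-\kappa\delta^2\big(\operatorname{df}(\hat A)+o_{\mathbb P}(1)\big).$$
Now take a maximizer $A$ of df on $\mathcal M$ and $V=(1+\lambda)\Gamma_A\mathsf H_A^{-1}$. Here $e_A=0$, so (5) gives the value $\hat L_0-\kappa\delta^2(\max_{\mathcal M}\operatorname{df}+o_{\mathbb P}(1))$. Thus $\operatorname{df}(\hat A)\ge\max_{\mathcal M}\operatorname{df}-o_{\mathbb P}(1)$. Lemma B.3, continuity and compactness conclude the proof. □

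### C.2 Proof of Corollary 3.2

The compact set $\mathcal M$ does not depend on $\sigma$. As $\sigma\to0$, df converges uniformly on it to $\operatorname{Tr}\chi_\lambda(\Sigma^0_A)$, where
$$\chi_\lambda(\tau)=\frac{\tau}{\tau+\lambda},\qquad\Sigma_A^0=\frac14A^\top A+\frac1{4p}\sum_c|A^\top\mu_c||A^\top\mu_c|^\top ,$$
and now $s^2=r$. By Theorem 3.1, it suffices to identify the maximizers of this limit.

Since $\mathfrak m_A$ is even, the two summands of $\Sigma_A^0$ have orthogonal ranges. The first has a fixed spectrum. The second has the same nonzero spectrum as
$$\mathsf K=\frac1{4p}\int v(a)v(a)^\top\,d\mathfrak m_A(a),\qquad v(a)=(|a\cdot\mu_c|)_{c=1}^p .$$
The trace of $\mathsf K$ is fixed, because $\|v(a)\|^2=p$ for unit $a$. The function $\operatorname{Tr}\chi_\lambda(\mathsf K)$ is strictly concave.

**Orthogonal mixture.** At fixed trace, the unique optimum is a scalar matrix. The off-diagonal entries of $\mathsf K$ vanish exactly when $\mathfrak m_A$ is supported on the axes. In that case Fact 2.1 forces equal masses, and $\mathsf K$ is scalar.

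**Circular mixture.** Let $\mathsf n_c$, for $c\in\mathbb Z_{2p}$, be the unit vector at angle $\pi/2+\pi c/p$. Every unit vector can be written as
$$a=\alpha\mathsf n_c+\beta\mathsf n_{c+1},\qquad\alpha,\beta\ge0,\qquad\alpha^2+\beta^2+2\alpha\beta\cos(\pi/p)=1.$$
The map $v$ is linear on this cone. The vector $v(\mathsf n_c)$ is the cyclic shift by $c$ of $v_0=(\sqrt2|\sin(\pi l/p)|)_{l\in\mathbb Z_p}$.

Average $\mathsf K$ over cyclic shifts to obtain a circulant matrix $\bar{\mathsf K}$. This strictly increases the objective unless $\mathsf K=\bar{\mathsf K}$. The eigenvalues of $\bar{\mathsf K}$ are
$$\Lambda_j\Big[1+\bar b\Big(\cos\frac{2\pi j}p-\cos\frac\pi p\Big)\Big],\qquad j\in\mathbb Z_p .$$
Here $\Lambda_j$ is a fixed multiple of the squared Fourier coefficient $|\hat v_0(j)|^2$, and $\bar b$ is the $\mathfrak m_A$-average of $2\alpha\beta$.

Since $v_0\ge0$, the largest $\Lambda_j$ is $\Lambda_0$. A positive $\bar b$ raises this eigenvalue and lowers the others at fixed trace, so it strictly decreases the objective. The uniform measure on the $\mathsf n_c$ is feasible for $m\ge2p$, and it has $\bar b=0$ and $\mathsf K=\bar{\mathsf K}$. Hence every maximizer is supported on the $\mathsf n_c$ and has this same $\mathsf K$.

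Finally,
$$v_0(l+1)+v_0(l-1)-2\cos(\pi/p)v_0(l)=2\sqrt2\sin(\pi/p)\mathbf 1\{l=0\},$$
so no $\hat v_0(j)$ vanishes. The $p$ shifts of $v_0$ are therefore linearly independent, and $\mathsf K$ determines the masses. □

## D The Expansion at Minimal Width

### D.1 Pointwise Bounds

For a direction $N'$ and $t'=N'^\top x$, differentiation gives
$$\langle g(W;x),N'\rangle=-(1+\lambda)\phi(t)\cdot t'+\langle f_W,N'\phi(t)\rangle+\lambda\langle W,N'\rangle+(W^\top f_W-\rho^2t)\cdot(\phi'(t)\circ t').\tag{6}$$
Only the last term is discontinuous, and its first factor vanishes at $W_*$. Define
$$\Delta(N,N';x)=\langle g(W_*+N;x)-g(W_*;x),N'\rangle,$$
$$w=1+\|y\|+\frac{\|N^\top x\|}{\|N\|}+\frac{\|N'^\top x\|}{\|N'\|},\qquad\mathcal S_N=\{\rho\min_i|y_i|\le\|N^\top x\|\},$$
where $x=(y,\xi)$.

Outside the slab $\mathcal S_N$, no activation changes between $W_*$ and $W_*+N$, so the loss along that segment is a single polynomial. Let $\Delta_1(N,N';x)$ be its Hessian at $W_*$, taken as zero if some $y_i=0$. For $\|N\|\le\rho/2$, formula (6) gives
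$$|\Delta|+|\Delta_1|\lesssim\|N\|\|N'\|w^2,\qquad|\Delta-\Delta_1|\lesssim\|N\|\|N'\|w^2(\|N\|+\mathbf 1_{\mathcal S_N}).\tag{7}$$

Let $V$ be the lower block of $N$. On $\mathcal S_N$, some index $i$ satisfies
$$|y_i|\le(2/\rho)\big(\|N\|\|y_{-i}\|+\|V^\top\xi\|\big).$$
The density of $y$ and its derivatives in $R$ are $O(e^{-c\|y\|^2})$. Integrating over $y_i$ first gives
$$\mathbb E[w^2\mathbf 1_{\mathcal S_N}]\lesssim\|N\|,\tag{8}$$
and the same bound holds against the differentiated density. Thus $\langle N',H_RN\rangle=\mathbb E\Delta_1$. The population remainder
$$T_R(N):=L(R(W_*+N))-L_*-\tfrac12\langle N,H_RN\rangle=\int_0^1\mathbb E(\Delta-\Delta_1)(\tau N,N;x_R)\,d\tau$$
depends on $R$ only through the density of $y$. Therefore
$$|T_R(N)|+|\partial T_R(N)|\lesssim\|N\|^3.\tag{9}$$

### D.2 Proof of Lemma 4.1

The block computation follows Anonymous (2026, Lemmas D.2 and D.6). At $W_*$, formula (6) reads
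$$\langle g(W_*;x_R),N\rangle=-2\lambda\rho\big(y^\top Sy-\operatorname{Tr}S+y^\top B|y|\big)-\rho(1+\lambda)\,\xi^\top(Ky+C|y|).$$
It also holds for skew $S$, which parametrize the tangent space and contribute zero. Thus $\hat g_R$ is normal. The Hessian vanishes on the tangent space because $\nabla L=0$ on $\mathcal M$.

The derivative of $e_W$ at $W_*$ in a normal direction is
$$\rho\big(2Sy+K^\top\xi+B|y|+D_y(B^\top y+C^\top\xi),\ \ Ky+C|y|\big).$$
Insert this into (2). Cross terms vanish by parity and independence, leaving
$$\langle N,H_RN\rangle=\rho^2\Big[4\|S\|^2+\mathbb E\big\|B|y|+D_yB^\top y\big\|^2+(1+h)\|K\|^2+\operatorname{Tr}C(M_R+hI)C^\top\Big].$$
If the $B$-term vanishes, then $BD+DB^\top=0$ for every sign matrix $D$. This makes $B$ both skew and diagonal, hence zero. Smoothness in $R$ and compactness give the bounds on $H_R$, and also on $\partial H_R$.

The $S,B$-blocks of $\hat g_R$ and $\partial\hat g_R$ are centered empirical means, controlled by (F3). The $K,C$-blocks are controlled by Lemma B.2. The bounds on $N_R$ follow.

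Put $\Gamma_R=\hat{\mathbb E}\,\xi|y|^\top$ and $J_R=(M_R+hI)^{-1}$. Minimizing over $K$ and $C$ gives
$$b_0=\frac{\|\hat{\mathbb E}\,\xi z^\top\|^2}{(1+h)\nu\delta^2},\qquad\hat\Psi(R)=\frac{\operatorname{Tr}(J_R\Gamma_R^\top\Gamma_R)}{\nu\delta^2}.$$
Lemma B.2, applied to $z_i$, $|y_i|$ and $\partial|y_i|$, proves the claims about these quantities. The $S,B$-blocks contribute $O_{\mathbb P}(1/n)=\delta^2O_{\mathbb P}(1/k)$ to the value and to its derivative. This contribution defines $b$. □

### D.3 Proof of Lemma 4.2

**(a)** For $\|N'\|=1$, we have $\langle G-\hat g_R,N'\rangle=\hat{\mathbb E}\Delta$. Lemma B.1 and (7) give $(\hat{\mathbb E}-\mathbb E)\Delta=O_{\mathbb P}(\delta)\|N\|$. By (7) and (8), $\mathbb E\Delta=\langle H_RN,N'\rangle+O(\|N\|^2)$.

**(b)** Put $\mathsf t=\langle g(W_*+N;x),\Omega(W_*+N)\rangle$. Outside $\mathcal S_N$, equivariance gives
$$\mathsf t=\frac d{d\tau}\Big|_{\tau=0}\ell(W_*+N;e^{-\tau\Omega}x).$$
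Its expansion in $N$ has no constant term, and its linear term is $\mathsf t_1=\langle\partial g(W_*;x),N\rangle$. We also have, everywhere,
$$\mathsf t=\langle g(W_*;x),\Omega N\rangle+\Delta(N,\Omega W_*;x)+\Delta(N,\Omega N;x).$$
Hence (7) gives $|\mathsf t-\mathsf t_1|\lesssim w^2(\|N\|^2+\|N\|\mathbf 1_{\mathcal S_N})$.

Apply Lemma B.1 separately off and on the slab, whose probability is $O(\|N\|)$. This yields
$$(\hat{\mathbb E}-\mathbb E)(\mathsf t-\mathsf t_1)=O_{\mathbb P}(\delta^3+\delta^{7/3}).$$
Finally, $\mathbb E\mathsf t_1=0$ and $\hat{\mathbb E}\mathsf t_1=\langle\partial\hat g_R,N\rangle$. By (9),
$$\mathbb E\mathsf t=\partial L(R(W_*+N))=\tfrac12\langle N,(\partial H_R)N\rangle+O(\|N\|^3).$$
Adding these terms proves (b).

**(c)** Let $\varrho=\ell(W_*+N^\circ;x_R)-\ell(W_*;x_R)-\langle g(W_*;x_R),N^\circ\rangle$. Then
$$\mathcal R(R,N^\circ)=T_R(N^\circ)+(\hat{\mathbb E}-\mathbb E)\varrho,$$
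where $\mathbb E$ holds $N^\circ$ fixed. By (9), it suffices to prove
$$\sup_R|(\hat{\mathbb E}-\mathbb E)\varrho|=O_{\mathbb P}(\delta^4+\delta^2n^{-1/2}).\tag{10}$$

*Resampling.* Let $\Xi$ be the $n\times k$ noise matrix and $\Xi'$ an independent copy. Let $\Phi$ have rows $\Phi_j=(z_j,|z_j|)$, and let $\mathsf P$ project onto its column space. The lower block $V^\circ$ of $N^\circ$ is a function of $(\Phi,\mathsf P\Xi)$. Factor it as $V^\circ=U\Theta$, where $U$ has $2r$ orthonormal columns and $\|\Theta\|=O_{\mathbb P}(\delta)$.

The matrix $\tilde\Xi=(I-\mathsf P)\Xi+\mathsf P\Xi'$ has i.i.d. $\mathcal N(0,\nu)$ entries and is independent of $(\Phi,\mathsf P\Xi)$. With $\gamma_j=U^\top\tilde\xi_j$, the pairs $(z_j,\gamma_j)$ are therefore i.i.d., and $\gamma_j\sim\mathcal N(0,\nu I_{2r})$ is independent of $z_j$. Moreover,
$$u_j:=V^{\circ\top}\xi_j=\Theta^\top\gamma_j+\mathsf T\Phi_j,\qquad\mathsf T=V^{\circ\top}(\Xi-\Xi')^\top\Phi(\Phi^\top\Phi)^{-1}.$$
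Lemma B.2 and $\Phi^\top\Phi/n\to_{\mathbb P}\operatorname{diag}(I,M_I)\succ0$ give $\|\mathsf T\|=O_{\mathbb P}(\delta^2)$.

*A class of bounded dimension.* Let $t_0=\rho(y,-y)$ and $F(t)=\frac12\|W_*\phi(t)\|^2-\|\phi(t)\|^2$. Up to a constant that cancels in (10),
$$\varrho=F(t_0+u)-F(t_0)+(1+\lambda)\phi(t_0)\cdot u+\tfrac12\|\Theta\phi(t_0+u)\|^2 .$$
As in (6),
$$\nabla_u\varrho=-(1+\lambda)\phi'(t_0)\circ u+O\big(\|u\|\mathbf 1\{\rho\min_i|y_i|\le\|u\|\}\big)+O\big(\|\Theta\|^2(\|y\|+\|u\|)\big).\tag{11}$$

Fix a large $c$, and consider all deterministic $(R,\Theta,\mathsf T)$ with $\|\Theta\|\le c\delta$ and $\|\mathsf T\|\le c\delta^2$. Substituting $u=\Theta^\top\gamma+\mathsf T(z,|z|)$ gives a class of functions of $(z,\gamma)$ with $O(1)$ parameters. Its envelope is $O(\delta^2(\|z\|^2+\|\gamma\|^2))$. By (F3), its empirical means are uniformly within $O_{\mathbb P}(\delta^2n^{-1/2})$ of its true means.

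*Removing the shift.* At $\mathsf T=0$, the true mean is the $\mathbb E\varrho$ in (10). Its change along the segment from $0$ to $\mathsf T$ is an average of $\mathbb E[\nabla_u\varrho\cdot\mathsf T(z,|z|)]$. In the first term of (11), the part linear in $\gamma$ has mean zero, and the rest contributes $O(\delta^4)$. The second term contributes $O(\delta\cdot\delta^2\cdot\delta)$, by the slab argument used for (8). The third contributes $O(\delta^4)$. This proves (10). □

### D.4 Proof of Lemma 4.3

Let $\mathsf a(\tau)=\mathbb E|\sqrt\tau+\sigma\gamma|$ with $\gamma\sim\mathcal N(0,1)$. This function is smooth and positive on $[0,\infty)$. Its derivative
$$\mathsf a'(\tau)=\frac{\mathbb P(\sigma|\gamma|\le\sqrt\tau)}{2\sqrt\tau}$$
is positive and strictly decreasing.

The diagonal entries of $M_R$ equal one. Given the cluster, the coordinates of $y$ are independent. Hence the average off-diagonal entry is
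$$\alpha(R)=\frac1{r^2(r-1)}\sum_cE(s^2R_{c1}^2,\dots,s^2R_{cr}^2),\qquad E(\tau)=\sum_{i\ne j}\mathsf a(\tau_i)\mathsf a(\tau_j).$$
The partial derivative $E_i=2\mathsf a'(\tau_i)\sum_{l\ne i}\mathsf a(\tau_l)$ satisfies $E_i>E_j$ whenever $\tau_i<\tau_j$. On the simplex $\sum_i\tau_i=s^2$, the function $E$ is therefore minimized exactly at the vertices, with the same positive slope along every edge leaving a vertex.

It follows that $\alpha$ is minimized exactly at the signed permutations, and
$$\alpha(e^\Omega)=\alpha(I)+c\|\Omega\|^2+O(\|\Omega\|^3),\qquad c>0.$$
For $r=2$, it also follows that the angular derivative of $\alpha$ is positive on $(0,\pi/4)$.

Averaging $M_R$ over coordinate permutations and using concavity gives
$$\Psi(R)\le(r-1)\chi_h(1-\alpha)+\chi_h(1+(r-1)\alpha),\qquad\chi_h(\tau)=\frac\tau{\tau+h}.$$
The right side has negative derivative for $\alpha>0$. Equality holds at signed permutations, and for every $R$ when $r=2$.

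It remains to expand near $I$. The matrix $M_R$ depends smoothly on the squares $R_{ci}^2$, so $M_{e^\Omega}-M_I=O(\|\Omega\|^2)$. Since $\chi_h'(M_I)$ is permutation invariant, the two sides of the inequality agree to first order in this difference. They therefore differ by $O(\|\Omega\|^4)$. □

## E Proofs of Theorems 3.3 and 3.4

### E.1 Proof of Theorem 3.3

By Lemma B.3, $\hat W=\hat R(W_*+\hat N)$ with $\hat N\to_{\mathbb P}0$. Permuting pairs and swapping neurons within pairs multiplies $\hat R$ by a signed permutation. We may therefore assume that $I$ is the closest one.

**1. Normal displacement.** Integrating Lemma 4.2(a) along segments shows that, for $\|N\|,\|N'\|\le\beta\le\rho/2$,
$$|\mathcal R(R,N)-\mathcal R(R,N')|\le\big(c\beta^2+O_{\mathbb P}(\delta)\beta\big)\|N-N'\|.\tag{12}$$
Comparing $\hat N$ with $0$ gives $c\|\hat N\|^2\le O_{\mathbb P}(\delta)\|\hat N\|$. Comparing it next with $N_{\hat R}$ gives $\|\hat N-N_{\hat R}\|=O_{\mathbb P}(\delta^2)$. By Lemma B.2, the $K$-block of $N_{\hat R}$ has norm of exact order $\delta$. Thus $\operatorname{dist}(\hat W,\mathcal M)=\|\hat N\|$ has exact order $\delta$.

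**2. Orientation.** Let $\theta=\|R-I\|$ and suppose $\|N-N_R\|=O_{\mathbb P}(\delta^2)$. Lemma 4.1 gives
$$\|N-N^\circ\|=O_{\mathbb P}(\delta\theta+\delta^2+n^{-1/2}).$$
Combining (12), Lemma 4.2(c) and Lemma 4.1, we obtain
$$\hat L(R(W_*+N))=\hat L_1-\kappa\delta^2\Big[\hat\Psi(R)+O_{\mathbb P}\big((\delta+k^{-1})\theta+\delta^2+n^{-1/2}\big)\Big],\tag{13}$$
where $\hat L_1$ does not depend on $(R,N)$.

Lemma 4.3 and compactness give $\Psi(I)-\Psi(\hat R)\ge c\hat\theta^2$, where $\hat\theta=\|\hat R-I\|$. Comparing $(\hat R,\hat N)$ with $(I,N_I)$ in (13) therefore yields
$$\hat\theta^2\le O_{\mathbb P}\big((k^{-1/2}+\delta)\hat\theta+\delta^2+n^{-1/2}\big).$$
Since $n^{-1/2}=\delta k^{-1/2}$, we conclude that $\hat\theta=O_{\mathbb P}(k^{-1/2}+\delta)$. This proves the upper bound.

**3. Central limit theorem.** Suppose $k^2/n\to0$, so that $\hat\Omega=\sqrt k\log\hat R$ is tight. By (13), it maximizes
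$$Z(\Omega)=k\big[\hat\Psi(e^{\Omega/\sqrt k})-\hat\Psi(I)\big]$$
up to $o_{\mathbb P}(1)$ on bounded sets. Lemmas 4.1 and 4.3 show that $Z$ is $O_{\mathbb P}(1)$-Lipschitz on such sets.

Condition on the $z_j$, and let $\gamma_l(\psi)$ be the $l$-th coordinate of $\sqrt{n/\nu}\,\hat{\mathbb E}\xi\psi$. These are i.i.d. Gaussian processes with covariance $\hat{\mathbb E}\psi\psi'$, and
$$\hat\Psi(R)=\frac1k\sum_{l=1}^k\gamma_l(|y|)^\top J_R\,\gamma_l(|y|).$$
Fix $\Omega$ and put $R=e^{\Omega/\sqrt k}$. The conditional mean of $Z(\Omega)$ is
$$k\big(\Psi(R)-\Psi(I)\big)+O_{\mathbb P}(k/\sqrt n)=-\omega\|\Omega\|^2+o_{\mathbb P}(1).$$
Also $J_R-J_I=O(1/k)$, and $\sqrt k(|y|-|z|)\to D_z\Omega^\top z$ in $L^2$. A conditional variance bound therefore shows that the centered part of $Z(\Omega)$ differs by $o_{\mathbb P}(1)$ from the centered version of
$$\frac2{\sqrt k}\sum_l\gamma_l(|z|)^\top J_I\,\gamma_l(D_z\Omega^\top z).$$
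Call this centered linear form $\langle Y,\Omega\rangle$, with $Y$ skew. The Lipschitz bound makes the approximation uniform on bounded sets. Hence $\hat\Omega=Y/(2\omega)+o_{\mathbb P}(1)$.

By Lyapunov's theorem, $Y$ is asymptotically Gaussian, with covariance computed from the limiting kernel $\mathbb E\psi\psi'$. Write $\beta=J_I\gamma(|z|)$ and $\gamma_{ij}=\gamma(\operatorname{sgn}(z_i)z_j)$. In one summand, the coefficient of $\Omega_{ij}$ for $i<j$ is
$$2(\beta_j\gamma_{ji}-\beta_i\gamma_{ij}).$$
The law of $z$ is invariant under sign changes of single coordinates, so $\beta$ and the pairs $(\gamma_{ij},\gamma_{ji})$ are mutually independent. The coefficients are thus uncorrelated. Their variances are equal by permutation symmetry. They are positive because $\operatorname{sgn}(z_i)z_j$ and $\operatorname{sgn}(z_j)z_i$ are linearly independent.

**4. Lower bound.** Every subsequence has a further subsequence on which $k^2/n$ either stays bounded away from zero or tends to zero. In the first case $\delta\gtrsim k^{-1/2}$, and Step 1 suffices. In the second case $\delta=o(k^{-1/2})$, and
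$$\operatorname{dist}(\hat W,\mathcal M_*)\ge c\hat\theta-O_{\mathbb P}(\delta).$$
The claim follows because the limit in Step 3 has no atom at zero. □

### E.2 Proof of Theorem 3.4

One step sends $R(W_*+N)$ to $R(W_*+N-\eta G)$. The tubular coordinates come from the polar decomposition of an $r\times r$ block, so their derivatives have bounds independent of $k$. Write the new coordinates as $(Re^{\Omega_+},N_+)$, and let $P_T,P_N$ be the tangent and normal projections at $W_*$. Then
$$\Omega_+W_*=-\eta P_TG+O(\mathcal E),\qquad N_+=N-\eta P_NG+O(\mathcal E),\tag{14}$$
where $\mathcal E=\eta\|G\|(\|N\|+\eta\|G\|)$.

**Phase 1: relaxation.** Let $\varepsilon_j=\|N_j-N_{R_j}\|$. Lemma 4.2(a) gives
$$G=H_{R_j}(N_j-N_{R_j})+O(\varepsilon_j^2)+O_{\mathbb P}(\delta^2).$$
The first term is normal, and $R\mapsto N_R$ is $O_{\mathbb P}(\delta)$-Lipschitz. For small $\eta_0$, (14) therefore implies
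$$\|R_{j+1}-R_j\|\le\eta\big(c'\varepsilon_j^2+O_{\mathbb P}(\delta^2)\big),$$
$$\varepsilon_{j+1}\le(1-c\eta)\varepsilon_j+\eta\big(c'\varepsilon_j^2+O_{\mathbb P}(\delta^2)\big).$$
The random constants are suprema over the tube, so they do not depend on $j$ or $W_0$. For small $\zeta_0$, induction keeps all iterates in the tube and gives
$$\varepsilon_j\le(1-c\eta/2)^j\varepsilon_0+O_{\mathbb P}(\delta^2).$$
Choose $j_0=O(\eta^{-1}\log\delta^{-1})$ with $(1-c\eta/2)^{j_0}\le\delta^2$. Summing the increments of $R$ gives $\|R_{j_0}-R_0\|\le c_0\zeta^2+o_{\mathbb P}(1)$.

**Phase 2: rotation.** For $j\ge j_0$, both $\varepsilon_j$ and $\|G\|$ are $O_{\mathbb P}(\delta^2)$, and $\|N_j\|=O_{\mathbb P}(\delta)$. Pair (14) with $\Omega W_*$ and use Lemma 4.2(b):
$$2\rho^2\langle\Omega_+,\Omega\rangle=-\eta\,(\partial\mathcal Q_R)(N_R)+O_{\mathbb P}(\eta\delta^{7/3}).$$
Differentiating $\mathcal Q_R(N_R)=-\frac12\langle\hat g_R,H_R^{-1}\hat g_R\rangle$ shows that $(\partial\mathcal Q_R)(N_R)=\partial[\mathcal Q_R(N_R)]$. By Lemma 4.1, this equals $-\kappa\delta^2(\partial\Psi+o_{\mathbb P}(1))$, which proves (3).

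By (9),
$$L(W_j)-L_*=\tfrac12\langle N_R,H_RN_R\rangle+O_{\mathbb P}(\delta^3)=-\mathcal Q_R(N_R)+O_{\mathbb P}(\delta^3)$$
at $R=R_j$. Lemma 4.1 then proves (4).

For the 4-GMM, let $\vartheta_j\in[0,\pi/4]$ be the angle from the first column of $R_j$ to the nearest axis. With probability tending to one, $\vartheta_{j_0}\le\pi/4-\epsilon'$ for every sufficiently small fixed $\epsilon'>0$. By (3) and Lemma 4.3, each step taken from $[\epsilon',\pi/4-\epsilon']$ decreases $\vartheta_j$ by at least $c(\epsilon')\eta\delta^2$. Every step has size $O(\eta\delta^2)$. Hence, after $O(1/(\eta\delta^2))$ steps, $\vartheta_j\le2\epsilon'$ forever. Since $\|N_j\|=O_{\mathbb P}(\delta)$ and $j_0=o(1/(\eta\delta^2))$, the last claim follows. □
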